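\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathscr{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Toe}{\mathscr{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\score}{sc}
\allowdisplaybreaks

\begin{document}

\title{Limits of Discovering Mechanistic Causality from Incomplete Time Series: Sharp Loss Thresholds for LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BeCaus test of Liu et al.\ infers the causal relation between two vector signals from a complete, noise-free trajectory of a linear time-invariant (LTI) system. We determine how much of the trajectory any test can afford to lose. We consider controllable systems of order at most $n$ whose observed outputs are partly predictable from the past. A test must have small error for all these systems, under every joint density of the initial state and the inputs. If samples are lost independently at a fixed rate, the shortest sufficient record has length $\Theta(n)$ below a critical rate, $\Theta(n^2)$ at that rate, and $\Theta(n\lambda^n)$ above it, with an explicit $\lambda>1$. For signals of fixed dimensions $m\le p$, the critical rate is $(p-m+1)/(p+1)$ for finding the causal direction without latent inputs. It is $1/(m+1)$ for detecting a latent input beside the $m$-dimensional cause ($p\ge2$), and $1/(m+p)$ for separating all six BeCaus relations. For $m\ge2$, the last two lower bounds already hold for stable systems with white Gaussian inputs. By comparison, at any positive loss rate, the Hankel matrix of the BeCaus test needs an exponentially long record to contain one complete column. Our matching test is algebraic, and we do not claim that it runs in polynomial time.
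\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Liu, Huang, Li, Yang and Mei~\cite{Liu} call one variable a mechanistic cause of another if the first is an input, and the second an output, of an underlying dynamical system. Their BeCaus test separates six causal relations in deterministic LTI systems. It needs no stationarity and allows some inputs to go unrecorded. It does need the two recorded signals to be available at every time step.

Observational records often have gaps, and for this test a gap is expensive. One lost sample spoils every Hankel column that contains it, so the fraction of usable columns decays exponentially with the depth of the matrix. This could be a weakness of the Hankel construction or a limit on all methods. We show that it is the former below a critical loss rate, and that exponential cost is unavoidable above that rate. The critical rate depends on which causal question is asked and on how many latent inputs are allowed.

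\subsection{Literature Review}
\emph{Causality in linear systems:} Granger causality~\cite{Granger} compares prediction errors. The spectral method of~\cite{SIC} treats deterministic filters, under an independence postulate relating the filter to the input spectrum. Both concern stationary signals. The closest work is~\cite{Liu}, from which we take the six relations and the idea of exploiting the asymmetry between free and dependent variables. It gives sufficient conditions for complete records and no lower bounds.

\emph{Exact identification:} For complete data, the fundamental lemma~\cite{WRMM} has been sharpened to necessary and sufficient conditions~\cite{MD,CR}, and the shortest identification experiment is known~\cite{CWR}. For incomplete data, Markovsky~\cite{Mar} and Alsalti et al.~\cite{Als} recover a system from kernels of fully observed Hankel submatrices, with guarantees in~\cite{Als} for periodically missing outputs. We know of no earlier result that gives the optimal record length under random losses, for exact identification or for mechanistic causality. Our dimension count follows the method of Sontag~\cite{Sontag}. Jacobian and counting criteria of a similar kind are used in low-rank matrix completion~\cite{KTT,PBN}.

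\emph{Convolutional codes:} Filling gaps in a trajectory of a \emph{known} system is erasure decoding of a convolutional code~\cite{TRS}. We borrow two ideas from that field. One is the random walk that balances equations against unknowns, known as information debt~\cite{Martinian,Su}. The other is that generic block Toeplitz matrices have no accidentally vanishing minors~\cite{ANP,Lieb}. In our problem the system is unknown, and so is the choice of its inputs. Decodability is therefore not the criterion: a continuum of competing explanations has to be excluded.

\subsection{Statement of Contributions}
All results concern noise-free LTI systems that are admissible in the sense of Definition~\ref{def:adm}. This class contains every controllable system of order at most $n$ covered by~\cite[Thm.~3]{Liu}. Errors are measured in the worst case over systems and input densities.

Firstly, we attach to every pattern of lost samples an integer, its surplus. A large surplus lets one test answer correctly with probability one (Theorem~\ref{thm:upper}). A small surplus makes every test as bad as a coin toss in the worst case (Theorem~\ref{thm:lower}).

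Secondly, for independent losses we find the optimal record length up to a constant factor, at every loss rate and for every bound on the number of latent inputs in the direction problem (Theorem~\ref{thm:main}). For the full six-way question below its critical rate, we also find the leading constant.

Thirdly, we find the exact fractions of adversarially deleted and adversarially overwritten samples that can be tolerated, once $n$ exceeds a constant (Corollary~\ref{cor:adv}).

\subsection{Organization}
Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} proves the results. Section~\ref{sec:comp} compares them with the BeCaus test, and Section~\ref{sec:con} concludes.

\section{Notations, Definitions, and Preliminaries}\label{sec:pre}

\subsection{Basic Notations}
Time starts at $1$, $\overline T=\{1,\dots,T\}$, and $(\sigma w)(t)=w(t+1)$. An interval is a set of consecutive integers. We write $\col$ for vertical stacking and $\mathbf 1_p$ for the all-ones vector. Controllable means that every state is reachable from zero, and stable means Schur stable. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

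We use the following facts on semialgebraic sets~\cite{BCR}. A projection of such a set is semialgebraic and has no larger dimension. The dimension of the set is at most that of the projection plus the largest dimension of a fiber. A semialgebraic subset of $\R^d$ of dimension below $d$ is Lebesgue null.

\subsection{Laws of a Behavior}
Consider a system with observed signal $w(t)\in\R^q$,
\begin{equation}\label{eq:obs}
\sigma x=Ax+Bu,\qquad w=\tilde Cx+\tilde Du .
\end{equation}
Its \emph{behavior} $\bv$ is the set of signals $w$ obtained from all initial states and inputs, and $\bv_T$ is the restriction of $\bv$ to $\overline T$. A \emph{law} is a row $\rho\in\R[z]^{1\times q}$ with $\rho(\sigma)w=0$ for all $w\in\bv$. Let $W=\tilde D+\tilde C(zI-A)^{-1}B$ and
\[
\V=\{\rho\in\R(z)^{1\times q}:\rho W=0\}.
\]
Dimensions of such spaces are taken over $\R(z)$. We call $k=\rank W=q-\dim\V$ the \emph{rank} of the system. The next lemma restates standard facts.

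\begin{lemma}[Laws]\label{lem:laws}
Let $(A,B)$ be controllable and $\dim x\le n$.
\begin{itemize}
\item[(i)] The laws are exactly the polynomial elements of $\V$.
\item[(ii)] $\V$ has a basis with the following property. The span of any $b$ basis vectors is the row span of a $b$-row polynomial matrix with at most $k+b$ nonzero columns and with row degrees summing to at most $n$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Consider trajectories with zero initial state whose input vanishes during the first $\deg\rho$ steps. For these, $\rho(\sigma)w$ has formal $z$-transform $\rho W\hat u$. So $\rho$ annihilates all of them if and only if $\rho W=0$. By controllability, every trajectory is a shift of one of them.

(ii) Let $K$ index $k$ independent rows of $W$. For each $i\notin K$ there is a unique element of $\V$ that is supported on $K\cup\{i\}$ and has $i$-th entry $1$. These elements form a basis. Those indexed by a set $J$ span the left kernel of the submatrix of $W$ with rows $K\cup J$. This submatrix has McMillan degree at most $n$. Finally, the left kernel of a rational matrix has a polynomial basis whose degrees sum to at most the McMillan degree of the matrix~\cite{Forney,VVK}.
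\end{proof}

\subsection{Continuity in Total Variation}
The following is a simple case of known results on image measures~\cite{ABP}.

\begin{lemma}[Small Perturbations]\label{lem:tv}
Let $F_\delta(X)\in\R^d$ be polynomial in $(\delta,X)$, and let the derivative of $F_0$ be surjective at some point. If the random vector $X$ has a density, then $F_\delta(X)$ converges to $F_0(X)$ in total variation as $\delta\to0$.
\end{lemma}
\begin{proof}
Some $d\times d$ minor of the derivative is a nonzero polynomial. Append the remaining coordinates of $X$ to $F_\delta$. This gives a square map $\Phi_\delta$, and the Jacobian of $\Phi_0$ is nonzero almost everywhere. By $L^1$ approximation and a partition of unity, we may assume that the density is continuous and supported in a small ball around a point $X_0$ of nonzero Jacobian. The map $(\delta,X)\mapsto(\delta,\Phi_\delta(X))$ has a smooth inverse near $(0,X_0)$. By change of variables, the density of $\Phi_\delta(X)$ converges pointwise to that of $\Phi_0(X)$. Scheff\'e's lemma gives convergence in total variation, and projecting preserves it.
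\end{proof}

\section{Admissible Mechanisms and Problem Statement}\label{sec:prob}

\subsection{Admissible Mechanisms}
We observe $w=\col(\theta,\psi)$, where $\theta(t)\in\R^m$, $\psi(t)\in\R^p$ and $q=m+p$. A \emph{mechanism} is a system
\[
\sigma x=Ax+Bu,\qquad y=Cx+Du,
\]
together with one of the six relations of~\cite{Liu}, in which $v$ denotes a latent input:
\begin{itemize}
\item Relation 1: $u=\col(\theta,\psi)$.
\item Relation 2: $u=\theta$ and $y=\psi$.
\item Relation 3: $u=\psi$ and $y=\theta$.
\item Relation 4: $u=\col(\theta,v)$ and $y=\psi$.
\item Relation 5: $u=\col(\psi,v)$ and $y=\theta$.
\item Relation 6: $u=v$ and $y=\col(\theta,\psi)$.
\end{itemize}
Each has the form~\eqref{eq:obs}. Relations 2 and 4 are \emph{forward}, and Relations 3 and 5 are \emph{backward}.

Some asymmetry must be assumed, since the equation $\psi=\theta$ can be read in either direction. We call $\psi$ \emph{partly predictable} if some law has leading coefficient $[\,0\ \ \beta\,]$ with $0\ne\beta\in\R^{1\times p}$. This says that $\beta\psi(t)$ is a fixed linear function of finitely many earlier observations. The definition for $\theta$ is symmetric.

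\begin{definition}[Admissible Mechanism]\label{def:adm}
Given $n$, a mechanism is admissible if
\begin{itemize}
\item[(a)] $(A,B)$ is controllable and $\dim x\le n$;
\item[(b)] each of $\theta,\psi$ that is an output is partly predictable;
\item[(c)] in Relations 4 and 5, the transfer matrix from $v$ to $y$ is nonzero.
\end{itemize}
\end{definition}

The rank conditions of~\cite[Thm.~3]{Liu} give (b) through laws of degree zero, and its feedthrough conditions give (c). Condition (b) also covers, for example, every strictly proper system in Relation 2 or 3.

\begin{lemma}[Laws Determine the Relation]\label{lem:rel}
Admissible mechanisms with the same space $\V$ have the same relation. If one admissible mechanism is forward and another is backward, neither of their spaces contains the other.
\end{lemma}
\begin{proof}
An input is never partly predictable, because it can take any value after an arbitrarily long zero past. So $\theta$ or $\psi$ is an output exactly when it is partly predictable, which is a property of $\V$ by Lemma~\ref{lem:laws}(i). In particular, a forward mechanism has a law that no backward one has, and conversely. Finally, the rank is $m$ in Relation 2 and exceeds $m$ in Relation 4, by (c). Relations 3 and 5 are separated in the same way.
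\end{proof}

\subsection{Problem Formulation}
An \emph{excitation} is a probability distribution of $(x(1),u(1),\dots,u(T))$ that has a Lebesgue density. It need not be stationary. It is \emph{white} if it is standard Gaussian. At the times in a set $E\subseteq\overline T$, the whole sample $w(t)$ is lost. The \emph{record} consists of $E$ and the samples $w(t)$ with $t\in\overline T\setminus E$, and its length is $T$. A \emph{test} is a Borel function of the record, possibly randomized. It may depend on $n$.

We study three problems, each over a class of admissible mechanisms.
\begin{itemize}
\item \emph{Direction} ($\mathsf D_r$): decide whether the mechanism is forward or backward, given that it is one of these and that $\dim v\le r$. Here $r\ge0$, and by symmetry we take $m\le p$.
\item \emph{Latent input} ($\mathsf L$): decide between Relations 2 and 4. Here $p\ge2$.
\item \emph{Full classification} ($\mathsf F$): decide among all six relations.
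\end{itemize}
The \emph{worst-case error} of a test is the supremum of its error probability over all mechanisms in the class and all excitations. Table~\ref{tab:ab} assigns two integers $a,b$ to each problem. Throughout, $s=a+b$. In every case $s\le q$.

\begin{table}[ht]
\centering
\caption{Parameters and critical loss rates.}\label{tab:ab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
Problem & $a$ & $b$ & $\eps_{\mathrm c}=b/s$\\\hline
$\mathsf D_r$, $r\le p-m$ & $m+r$ & $p-a+1$ & $\frac{p-m-r+1}{p+1}$\\
$\mathsf D_r$, $r>p-m$ & $\min\{m+r,q-1\}$ & $1$ & $\frac1{a+1}$\\
$\mathsf L$ & $m$ & $1$ & $\frac1{m+1}$\\
$\mathsf F$ & $q-1$ & $1$ & $\frac1{m+p}$
\end{tabular}
\end{table}

\section{Causal Inference from Incomplete Records}\label{sec:main}

The proofs will show that a wrong explanation, when it has to be refuted, asserts $b$ false equations per time step in at most $s$ variables. Each lost sample gives it $s$ unknowns with which to satisfy them. The following quantity counts the equations that are left over.

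\begin{definition}[Surplus]
The score of an interval $I\subseteq\overline T$ is
\[
\score(I)=b|I|-s|I\cap E|=b|I\setminus E|-a|I\cap E| .
\]
For an integer $N\ge0$, the surplus of $E$ is
\[
S_N(E)=\max\sum_j\big(\score(I_j)-N\big),
\]
where the maximum is over all families of disjoint intervals $I_j\subseteq\overline T$, including the empty family.
\end{definition}

\subsection{A Test That Works Across Gaps}

\begin{definition}[Completion Test]\label{def:test}
A mechanism \emph{fits} the record if one of its trajectories agrees with the record on $\overline T\setminus E$. Only mechanisms in the class of the problem are considered.
\begin{itemize}
\item For $\mathsf D_r$, answer ``forward'' if and only if a forward mechanism fits.
\item For $\mathsf L$, answer ``Relation 2'' if and only if a mechanism with Relation 2 fits.
\item For $\mathsf F$, report the relation of a fitting mechanism of least rank, breaking ties by the number of the relation.
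\end{itemize}
\end{definition}

The records fitted by mechanisms of a given relation and rank form a countable union of semialgebraic sets, so the test is Borel.

\begin{theorem}[Sufficient Patterns]\label{thm:upper}
In each problem, if $S_n(E)>s(n+b)$, then the completion test is correct with probability one, for every mechanism in the class and every excitation.
\end{theorem}
\begin{proof}
Fix the true mechanism, with its $W$, $\V$, $k$ and $\bv_T$. Call an admissible mechanism with space $\V'$ and rank $k'$ a \emph{rival} if
\[
k'\le a\quad\text{and}\quad\dim(\V+\V')\ge\dim\V+b .
\]

\textbf{Step 1: almost surely, no rival fits.}
Given a rival, take the basis of $\V'$ from Lemma~\ref{lem:laws}(ii) and choose $b$ of its vectors that are independent modulo $\V$. We obtain a polynomial matrix $R$ whose rows $\rho_1,\dots,\rho_b$ are laws of the rival, and integers $d_i\ge0$, such that
\begin{equation}\label{eq:R}
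\begin{gathered}
R\text{ is supported on }s\text{ columns},\quad \rank RW=b,\\
\deg\rho_i\le d_i,\qquad d_1+\dots+d_b\le n .
\end{gathered}
\end{equation}
For any $R$ and $(d_i)$ satisfying~\eqref{eq:R}, let $Z_R$ be the subspace of those $w\in\bv_T$ that agree outside $E$ with a solution $w'$ of
\[
(\rho_i(\sigma)w')(t)=0,\qquad 1\le i\le b,\quad 1\le t\le T-d_i .
\]
If the rival fits, the true trajectory lies in $Z_R$.

We claim that $Z_R$ has codimension at least $S_n(E)$ in $\bv_T$. Consider the linear functionals
\[
\phi_\alpha(w)=\sum_{i=1}^b\sum_{t=1}^{T-d_i}\alpha_{t,i}\,(\rho_i(\sigma)w)(t).
\]
For an interval $I$, at least $b|I|-n$ pairs $(t,i)$ satisfy $[t,t+d_i]\subseteq I$. Let $\alpha$ be supported on these pairs. Requiring that $\phi_\alpha$ involve no lost sample imposes at most $s|I\cap E|$ linear conditions, which leaves dimension at least $\score(I)-n$. Disjoint intervals use disjoint sets of pairs. Hence the $\alpha$ for which $\phi_\alpha$ involves no lost sample form a space of dimension at least $S_n(E)$. All these functionals vanish on $Z_R$.

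Identify $\alpha$ with the polynomial row whose entries are $\alpha_i(z)=\sum_t\alpha_{t,i}z^{t-1}$. If $\phi_\alpha$ vanishes on all of $\bv_T$, then by time invariance $\alpha R$ is a law of the true mechanism. Thus $\alpha RW=0$, and~\eqref{eq:R} gives $\alpha=0$. This proves the claim.

Now fix the $s$ columns and the $d_i$, for which there are finitely many choices. The matrices satisfying~\eqref{eq:R} form a semialgebraic set of dimension at most $s(n+b)$. So the semialgebraic set $\{(R,w):w\in Z_R\}$ is empty or has dimension at most
\[
s(n+b)+\dim\bv_T-S_n(E)<\dim\bv_T .
\]
Its projection to $\bv_T$ is null. The true trajectory has a density on $\bv_T$, being the image of the excitation under a linear map onto $\bv_T$. Step 1 follows.

\textbf{Step 2: the test is correct whenever the true mechanism fits and no rival does.}

\emph{Problem $\mathsf D_r$:} If the truth is forward, the answer is correct. Suppose it is backward, so that $k\ge p$. A forward mechanism of the class has $k'\le m+r$ and $\V'\ne0$, hence $k'\le a$. By Lemma~\ref{lem:rel}, $\V+\V'$ strictly contains both $\V$ and $\V'$. Therefore
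\begin{align*}
\dim(\V+\V')-\dim\V&\ge\max\{1,\,k-k'+1\}\\
&\ge\max\{1,\,p-a+1\}=b .
\end{align*}
Every forward mechanism of the class is thus a rival, and none fits.

\emph{Problem $\mathsf L$:} If Relation 2 is true, the answer is correct. If Relation 4 is true, every mechanism with Relation 2 has $k'=m<k$ and is a rival.

\emph{Problem $\mathsf F$:} Every mechanism with $\V'\not\subseteq\V$ is a rival. So all fitting mechanisms have $\V'\subseteq\V$, and those of least rank have $\V'=\V$. Lemma~\ref{lem:rel} finishes the proof.
\end{proof}

\subsection{A Lower Bound for All Tests}
We first construct a random system whose records satisfy no equation at all. For $\ell\ge1$, consider the \emph{reference system}
\begin{equation}\label{eq:ref}
P(\sigma)y=Q(\sigma)u,\qquad u(t)\in\R^a,\quad y(t)\in\R^b,
\end{equation}
where $P=z^\ell I+\sum_{j<\ell}P_jz^j$ and $Q=\sum_{j<\ell}Q_jz^j$. Let $\gamma$ list the entries of all $P_j$ and $Q_j$, and put $\zeta=\col(u,y)$. We realize~\eqref{eq:ref} in observer form:
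\[
y=x_1,\qquad \sigma x_j=x_{j+1}-P_{\ell-j}x_1+Q_{\ell-j}u,
\]
for $1\le j\le\ell$, with $x_j(t)\in\R^b$ and $x_{\ell+1}=0$. Denote this realization, of order $b\ell$, by $(A,B,C)$. Given $u$, the initial state corresponds bijectively to $y(1),\dots,y(\ell)$. In particular, the first $\ell$ samples of $\zeta$ are arbitrary.

The choice $\sigma^\ell y_1=u_1$, $\sigma^\ell y_{i+1}=y_i$ is a shift register, which is stable and controllable. Fix an open ball $\Gamma$ of parameters around it on which both properties persist.

\begin{lemma}[Hiding the Laws]\label{lem:hide}
If $S_{b\ell}(E)\le s\ell$, then the polynomial map
\[
F_0:(\gamma,x(1),u(1),\dots,u(T))\mapsto\zeta|_{\overline T\setminus E}
\]
has a surjective derivative at some point.
\end{lemma}
\begin{proof}
This is clear for $T\le\ell$, so let $T>\ell$. For a $b\times s$ polynomial matrix $R=\sum_{d=0}^\ell R_dz^d$, let $\Toe(R)$ be the matrix of the map $\zeta\mapsto((R(\sigma)\zeta)(t))_{t\le T-\ell}$. Its entry in row $(t,i)$ and column $(\tau,j)$ is $R_{\tau-t}[i,j]$ if $0\le\tau-t\le\ell$, and zero otherwise. Let $\Toe_E(R)$ consist of the columns with $\tau\in E$.

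\textbf{Step 1: for $R=[-Q\ \ P]$ and almost every $\gamma$, the left kernel of $\Toe_E(R)$ has dimension at most $S_{b\ell}(E)$.}
Join row $(t,i)$ to column $(\tau,j)$ of $\Toe_E(R)$ by an edge when $0\le\tau-t\le\ell$. Let $Y$ be a set of rows, with neighborhood $\mathcal N(Y)$. Split the union of their windows $[t,t+\ell]$ into maximal intervals. Such an interval $I$ accounts for at most $b(|I|-\ell)$ rows of $Y$ and for exactly $s|I\cap E|$ neighbors. Hence
\[
|Y|-|\mathcal N(Y)|\le S_{b\ell}(E).
\]
By the deficiency form of Hall's theorem, some matching covers all but at most $S_{b\ell}(E)$ rows.

We show that the minor on the matched rows and columns is nonzero for some $R$, using a dominant-term argument as in~\cite{ANP,Lieb}. Place row $(t,i)$ at the point $t+i/b$ of the real line and column $(\tau,j)$ at $\tau+j/s$. Distinct rows get distinct points, and so do distinct columns. Set
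\[
R_d[i,j]=\exp\big(-\kappa(d+j/s-i/b)^2\big).
\]
The entry on an edge is then $\exp(-\kappa\Delta^2)$, where $\Delta$ is the distance between its ends.

If $t\le t'$ and $\tau\le\tau'$, then both $\tau-t$ and $\tau'-t'$ lie between $\tau-t'$ and $\tau'-t$. So uncrossing two edges produces two edges, and the order-preserving bijection between the matched rows and columns consists of edges. By the rearrangement inequality, it uniquely minimizes $\sum\Delta^2$. For large $\kappa$ its term dominates the determinant, which is therefore nonzero.

After a small perturbation, the minor is still nonzero and $R_\ell$ has full row rank. Choose an invertible $M$ with $R_\ell M=[\,0\ \ I\,]$. Then $RM$ has the form $[-Q\ \ P]$, and $\Toe_E(RM)=\Toe_E(R)(I\otimes M)$ has the same rank as $\Toe_E(R)$. The rank bound thus holds for one $\gamma$. Since minors are polynomial in $\gamma$, it holds for almost every $\gamma$.

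\textbf{Step 2: varying $\gamma$ supplies the missing directions.}
Fix $\gamma\in\Gamma$ as in Step 1. Let $\mathcal A$ be the left kernel of $\Toe_E(R)$, and let $c=\dim\mathcal A\le s\ell$. As before, we view its elements as polynomial rows.

The matrix $\Toe(R)$ has full row rank because $P$ is monic. The map $(\gamma,x(1),u)\mapsto(\gamma,\zeta)$ is a diffeomorphism onto the manifold $\Toe(R)\zeta=0$, whose tangent space is given by
\[
\Toe(R)\dot\zeta+\Toe(\dot R)\zeta=0,\qquad\deg\dot R<\ell .
\]
We must solve this equation for $\dot\zeta|_E$ and $\dot R$, given any values of $\dot\zeta$ outside $E$. By duality, it suffices to find a trajectory $\zeta$ for which no nonzero $\alpha\in\mathcal A$ satisfies
\begin{equation}\label{eq:dual}
\sum_t\alpha_{t,i}\,\zeta(t+j)=0,\qquad 1\le i\le b,\quad 0\le j<\ell .
\end{equation}

Put $G=P^{-1}Q$. For $z_h>1$ and $g_h\in\R^a$, where $1\le h\le c$, let
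\begin{gather*}
\omega_h=\col(g_h,G(z_h)g_h),\qquad\zeta(t)=\sum_{h=1}^cz_h^{t-1}\omega_h,\\
\Omega_h=\col(\omega_h,z_h\omega_h,\dots,z_h^{\ell-1}\omega_h)\in\R^{s\ell}.
\end{gather*}
Then $\zeta$ is a trajectory, and~\eqref{eq:dual} reads $\sum_h\alpha_i(z_h)\Omega_h=0$ for every $i$. It remains to arrange two properties.

\emph{The vectors $\Omega_1,\dots,\Omega_c$ are independent.} A functional that annihilates all vectors of this form is a polynomial row $\rho$ of degree below $\ell$ with $\rho\col(I,G)=0$. By Lemma~\ref{lem:laws}(i) it is a law. The first $\ell$ samples are arbitrary, so $\rho=0$. Vectors of this form therefore span $\R^{s\ell}$, and we can choose $c$ independent ones.

\emph{No nonzero $\alpha\in\mathcal A$ vanishes at all the $z_h$.} Choose the points one at a time. Each can be chosen to lower the dimension of the subspace of $\mathcal A$ that vanishes at the points so far, until that subspace is zero.

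Each property is implied by the nonvanishing of a nonzero rational function of $(z_h,g_h)_{h\le c}$, so some choice has both. For that choice, \eqref{eq:dual} forces $\alpha(z_h)=0$ for all $h$, and hence $\alpha=0$.
\end{proof}

\begin{theorem}[Insufficient Patterns]\label{thm:lower}
In each problem, let $n>b$ and $\ell=\lfloor(n-1)/b\rfloor$. Let $E$ be fixed, or random and independent of the trajectory. Every test has worst-case error at least
\[
\tfrac12\,\mathbb P\big(S_{b\ell}(E)\le s\ell\big).
\]
The bound remains true when only stable mechanisms with white excitation are allowed, in the following cases: Problem $\mathsf L$; Problem $\mathsf D_r$ with $m\ge2$ and $r>p-m$; Problem $\mathsf F$ with $m,p\ge2$.
\end{theorem}
\begin{proof}
Draw $\gamma$ uniformly from $\Gamma$. Let $x(1)$, the input $u$ and an auxiliary signal $\nu$ be standard Gaussian, all independent. Let $y$ be the output of~\eqref{eq:ref}.

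For each $\gamma$ and $\delta>0$ we construct two mechanisms of the class, with excitations, whose correct answers differ. The construction does not depend on $E$. Their observed signals are $w(t)=\Lambda\zeta^{1}(t)$ and $w(t)=\Lambda\zeta^{2}(t)$, for one matrix $\Lambda$ that may depend on $\delta$ but not on $\gamma$. Both $\zeta^1$ and $\zeta^2$ are polynomial in $\delta$ and the random variables, and both equal $\col(u,y)$ at $\delta=0$.

This proves the theorem. Indeed, if $S_{b\ell}(E)\le s\ell$, Lemmas~\ref{lem:tv} and~\ref{lem:hide} show that the two distributions of the record, averaged over $\gamma$, have total variation distance tending to zero with $\delta$. The two average errors on this $E$ then sum to at least $1-o(1)$. There are finitely many $E$, so we may average over $E$ and let $\delta\to0$. All mechanisms below have order at most $b\ell+1\le n$.

\textbf{Problem $\mathsf L$.}
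Here $y$ is scalar. Take $\zeta^1=\col(u,y)$ and $\zeta^2=\col(u,y+\delta\nu)$. Let $\Lambda$ send $\col(u,\tilde y)$ to
\begin{equation}\label{eq:L}
\theta=u,\qquad\psi=(\tilde y+\mathbf 1_m^\top u)\mathbf 1_p .
\end{equation}
The first mechanism has Relation 2. The second has Relation 4, with $v=\nu$. Both have the law $\psi_1-\psi_2=0$, so both are admissible. They are stable, with white excitation.

\textbf{Problem $\mathsf D_r$.}
Table~\ref{tab:ab} gives $m\le a$, $b\le p$ and $s=\max\{a,p\}+1$. Let $\Lambda$ take the first $m$ coordinates of a vector in $\R^s$ as $\theta$, and the last $p$ as $\psi$. Since $p+1\le s\le m+p$, every coordinate is observed at least once, and the first coordinate does not appear in $\psi$.

\emph{Forward mechanism:} Take $\zeta^1=\col(u,y)$. The input consists of $\theta$ and $v=(u_{m+1},\dots,u_a)$. There are $a-m\le r$ latent coordinates, and each appears in $\psi$. The signal $y$ is part of $\psi$, so the first row of~\eqref{eq:ref} makes $\psi$ partly predictable.

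\emph{Backward mechanism:} Let $C_1$ be the first row of $C$. Use the state $(x,u_1)$ and the input $(u_2,\dots,u_a,\tilde y)$, where $\tilde y(t)\in\R^b$, with
\begin{equation}\label{eq:back}
\sigma x=Ax+Bu,\qquad\sigma u_1=\delta^{-1}(\tilde y_1-C_1x).
\end{equation}
Put $\zeta^2=\col(u,\tilde y)$. The last $p$ input coordinates form $\psi$. The other $\max\{a-p,0\}\le r$ are latent, and each appears in the output $\theta=(u_1,\dots,u_m)$.

The input $\tilde y_1(t)$ can give $u_1(t+1)$ any value, so~\eqref{eq:back} inherits controllability from $(A,B)$. With $\chi(z)=\det(zI-A)$, every trajectory satisfies
\[
\chi(\sigma)(\delta\sigma u_1-\tilde y_1)+C_1\operatorname{adj}(\sigma I-A)Bu=0 .
\]
The leading coefficient of this law involves only $u_1=\theta_1$. Hence $\theta$ is partly predictable, and the mechanism is admissible.

Start it from the Gaussian state $(x(1),u_1(1))$ drawn above. Apply the inputs $u_2,\dots,u_a$ drawn above, together with
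\[
\tilde y=y+\delta\col(\sigma u_1,\nu_2,\dots,\nu_b).
\]
Then~\eqref{eq:back} reproduces the reference signals $x$ and $u_1$. For fixed $\gamma$, the initial state and inputs on $\overline T$ are a linear function of $x(1)$, $u|_{\overline T}$, $u_1(T+1)$ and $(\nu_2,\dots,\nu_b)|_{\overline T}$. Both sides have dimension $b\ell+1+(s-1)T$. The function is injective, because~\eqref{eq:back} recovers $x$ and $u_1$, and then $\tilde y-Cx$ recovers $\nu$. So this excitation has a density.

\textbf{Problem $\mathsf D_r$, stable and white.}
Let $m\ge2$ and $r>p-m$, so that $b=1$ and $m\le p<a<q$. The set $J=\{a-p+1,\dots,a\}$ contains $m$ but not $1$. Let $\Lambda$ send $\col(u,\tilde y)$ to $\theta=(u_1,\dots,u_m)$ and to the vector $\psi$ obtained from $(u_j)_{j\in J}$ by adding $\delta\tilde y$ to the entry $u_m$. This $\Lambda$ is injective.

\emph{Forward mechanism:} Put $\tilde y=y+\delta\sigma u_a$ and $\zeta^1=\col(u,\tilde y)$. The state is $(x,u_a)$. The inputs are $\theta$ and $v=(u_{m+1},\dots,u_{a-1},\sigma u_a)$.

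\emph{Backward mechanism:} Put $\tilde y=y+\delta\sigma u_1$ and $\zeta^2=\col(u-\delta\tilde y e_m,\tilde y)$, where $e_m$ is the $m$-th unit vector. Then $\psi=(u_j)_{j\in J}$. The state is $(x,u_1)$. The inputs are $\psi$ and $v=(\sigma u_1,u_2,\dots,u_{a-p})$.

Each state equation is that of the reference system with a unit delay before one input. It is therefore stable and controllable, and the excitation is white. In both cases $\dim v\le r$, and $v$ affects the output. In both cases $u(t)$ and $\tilde y(t)$ are linear functions of $w(t)$, so
\[
P(\sigma)(\tilde y-\delta\sigma u_j)=Q(\sigma)u
\]
is a law, with $j=a$ and $j=1$ respectively. Its leading coefficient involves only $u_a=\psi_p$ in the first case, and only $u_1=\theta_1$ in the second. Both mechanisms are admissible.

\textbf{Problem $\mathsf F$.}
By symmetry, let $m\le p$. Problem $\mathsf D_r$ with $r=p-1$ has $(a,b)=(q-1,1)$, so its constructions apply. If $m\ge2$, then $r>p-m$, and the stable construction applies too.
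\end{proof}

\begin{remark}
In~\eqref{eq:L}, the matrix $[C\ \ D]$ of the mechanism has rank one, and every entry of $D$ is nonzero. Suppose $m\ge2$ and $p\ge4$, and split $\psi$ into two blocks of size at least two. Both mechanisms then satisfy all the matrix conditions of~\cite[Thm.~3]{Liu}. So the lower bound for Problem $\mathsf L$ holds inside the class treated there. The bounds for $\mathsf D_r$ and $\mathsf F$ use the larger class of Definition~\ref{def:adm}.
\end{remark}

\subsection{The Critical Loss Rate}
Let each sample be lost with probability $\eps\in[0,1)$, independently of the other losses and of the trajectory. Fix $\eta\in(0,1/2)$. Let $T^*(n)$ be the least length at which some test has worst-case error at most $\eta$.

\begin{theorem}[Optimal Record Length]\label{thm:main}
In each problem, let $\eps_{\mathrm c}=b/s$ and $\mu=b-s\eps$.
\begin{itemize}
\item[(i)] If $\eps<\eps_{\mathrm c}$, then
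\[
\frac{1+s/b}{\mu}-o(1)\le\frac{T^*(n)}n\le\frac{1+s}{\mu}+o(1).
\]
In particular, $T^*(n)\sim(1+s)n/(1-s\eps)$ when $b=1$.
\item[(ii)] If $\eps=\eps_{\mathrm c}$, then $T^*(n)=\Theta(n^2)$.
\item[(iii)] If $\eps>\eps_{\mathrm c}$, then $T^*(n)=\Theta(n\lambda^n)$, where $\lambda$ is the unique root in $(1,\infty)$ of
\begin{equation}\label{eq:lambda}
(1-\eps)\lambda^b+\eps\lambda^{-a}=1 .
\end{equation}
\end{itemize}
The completion test attains the upper bounds. In the cases listed in Theorem~\ref{thm:lower}, the same estimates hold for stable mechanisms with white excitation.
\end{theorem}
\begin{proof}
Let $U_t=\score(\{1,\dots,t\})$. This is a random walk with steps $b$ and $-a$ and with mean step $\mu$. Take $\ell$ as in Theorem~\ref{thm:lower}, so that $n-b\le b\ell<n$. A test can ignore the end of a record. Hence Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{align*}
T^*\le T&\quad\text{if }\ \mathbb P\big(S_n(E)>s(n+b)\big)\ge1-\eta,\\
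T^*>T&\quad\text{if }\ \mathbb P\big(S_{b\ell}(E)\le s\ell\big)>2\eta .
\end{align*}

\textbf{Case (i), $\mu>0$.}
Let $T=\lfloor cn\rfloor$. By Kolmogorov's inequality, with probability tending to one, $|U_t-\mu t|\le n^{2/3}$ for all $t\le T$. Assume this event.

\emph{Upper bound:} The single interval $\overline T$ gives $S_n(E)\ge\mu T-n^{2/3}-n$. For $c>(1+s)/\mu$ and large $n$, this exceeds $s(n+b)$.

\emph{Lower bound:} Every interval has $\score(I)\le\mu|I|+2n^{2/3}$. Once $2n^{2/3}\le b\ell$, it follows that
\[
S_{b\ell}(E)\le\max\{0,\ \mu T+2n^{2/3}-b\ell\}.
\]
For $c<(1+s/b)/\mu$ and large $n$, this is at most $s\ell$.

\textbf{Case (ii), $\mu=0$.}
The steps have variance $ab$.

\emph{Upper bound:} Take $K$ consecutive blocks of length $n^2$. By the central limit theorem, the probability that a given block has score above $n+s(n+b)$ tends to a positive constant. One such block suffices, and the blocks are independent. So a large constant $K$ gives $T^*\le Kn^2$.

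\emph{Lower bound:} If $|U_t|\le b\ell/2$ for all $t\le T$, then $S_{b\ell}(E)=0$. By Kolmogorov's inequality, this fails with probability at most $4abT/(b\ell)^2$. That is below $1-2\eta$ for $T=\lfloor cn^2\rfloor$ and small $c$.

\textbf{Case (iii), $\mu<0$.}
As a function of $\log\lambda$, the left side of~\eqref{eq:lambda} is strictly convex. It equals $1$ with slope $\mu$ at zero, and it tends to infinity. So $\lambda$ exists and is unique, and $\lambda^{U_t}$ is a martingale.

\emph{Upper bound:} Cut time into consecutive cycles, each ending when its own running score first leaves $[0,n]$. The cycles are independent and identically distributed. The final score of a cycle lies in $[-a,-1]$ or in $[n+1,n+b]$, and we call the second outcome a success. By Wald's identity, a cycle has mean length at most $a/|\mu|$. If $\pi$ is the success probability, optional stopping gives $1\le\pi\lambda^{n+b}+\lambda^{-1}$. Hence
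\[
\pi\ge(1-\lambda^{-1})\lambda^{-n-b}.
\]
Each success contributes at least $1$ to $S_n(E)$. By Wald's identity again, the mean time needed for $s(n+b)+1$ successes is at most
\[
\frac{(s(n+b)+1)\,a}{|\mu|\pi}=O(n\lambda^n).
\]
Markov's inequality gives $T^*=O(n\lambda^n)$.

\emph{Lower bound:} Let $H_t$ be the largest score of an interval starting at $t$. The maximal inequality for nonnegative martingales gives $\mathbb P(H_t\ge h)\le\lambda^{-h}$. Since $S_N(E)\le\sum_t\max\{H_t-N,0\}$, we get
\begin{equation}\label{eq:mean}
\mathbb E\,S_N(E)\le\frac{T\lambda^{-N}}{\lambda-1}.
\end{equation}
Take $N=b\ell$ and $T=\lfloor cn\lambda^n\rfloor$. For small $c$, Markov's inequality gives $\mathbb P(S_{b\ell}(E)>s\ell)<1-2\eta$.
\end{proof}

Now suppose that the damage is done by a possibly randomized adversary who knows the mechanism and the trajectory.

\begin{corollary}[Adversarial Damage]\label{cor:adv}
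In each problem, let $n>ab$.
\begin{itemize}
\item[(i)] Suppose up to $\lceil\eps T\rceil$ samples are deleted. If $\eps<\eps_{\mathrm c}$, some test is correct with probability one at length $O(n)$. If $\eps\ge\eps_{\mathrm c}$, every test has worst-case error at least $1/2$ at every length.
\item[(ii)] If up to $\lceil\eps T\rceil$ samples are instead overwritten, at times unknown to the test, the same holds with $\eps_{\mathrm c}/2$ in place of $\eps_{\mathrm c}$.
\end{itemize}
\end{corollary}
\begin{proof}
\emph{Upper bounds:} We have $S_n(E)\ge bT-s|E|-n$. There are finitely many sets $E$, so Step 1 of the proof of Theorem~\ref{thm:upper} holds almost surely for all $E$ of large surplus at once. This gives (i). For (ii), let ``fit'' in Definition~\ref{def:test} mean agreement at all but $\lceil\eps T\rceil$ times. The true mechanism fits. A fitting rival would agree with the true trajectory outside at most $2\lceil\eps T\rceil$ times. If $2\eps<b/s$, Step 1 excludes this at length $O(n)$, and Step 2 applies unchanged.

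\emph{Lower bounds:} Keep $a$ samples, lose $b$, and repeat. Then $|E|\le\eps_{\mathrm c}T$, and $U_t$ stays in $[0,ab]$. Since $\ell\ge a$, we have $S_{b\ell}(E)=0$, and Theorem~\ref{thm:lower} gives (i).

For (ii), split this $E$ into sets $E_1,E_2$ of size at most $\lceil\eps T\rceil$. Couple the two random trajectories in the proof of Theorem~\ref{thm:lower} so that they agree outside $E$ with probability tending to one as $\delta\to0$. Overwrite the first with the second on $E_1$, and the second with the first on $E_2$. The two damaged records then coincide with probability tending to one.
\end{proof}

\section{Comparisons with the BeCaus Test and Further Discussions}\label{sec:comp}

\subsection{Comparing with complete Hankel columns via examples}
The Hankel matrix in~\cite{Liu} is deeper than the known bound on the lag, and the lag can equal $n$. The direct way to run the BeCaus test with gaps is to discard the incomplete columns. The probability that even one column survives is at most $T(1-\eps)^{n+1}$. This method therefore needs exponential length for every $\eps>0$.

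\begin{example}[Scalar Signals]
For $m=p=1$, Problem $\mathsf D_0$ has $a=b=1$. Theorem~\ref{thm:main} gives
\[
T^*(n)=\begin{cases}
(3+o(1))\,n/(1-2\eps),&\eps<1/2,\\
\Theta(n^2),&\eps=1/2,\\
\Theta\big(n\,(\eps/(1-\eps))^n\big),&\eps>1/2 .
\end{cases}
\]
Take $n=100$, $\eps=0.3$ and $T=1000$. Theorem~\ref{thm:upper} applies whenever $|E|\le348$. By Hoeffding's inequality, the completion test errs with probability below $0.01$. Even at $T=10^{15}$, a complete Hankel column exists with probability below $1/4$.
\end{example}

\begin{example}[Every Third Sample Lost]
In the same problem, let $E$ consist of the multiples of $3$. No Hankel matrix of depth at least three has a complete column. Yet for $T=9n+5$ we have $\score(\overline T)=3n+3$, so $S_n(E)\ge2n+3$. The direction is found with probability one, for every $n$.
\end{example}

\begin{example}[The Cost of Latent Inputs]
Let $m=2$ and $p=5$. For $r=0,1,2,3,4$, the critical rates for the direction are $2/3$, $1/2$, $1/3$, $1/6$ and $1/7$. The rate for Problem $\mathsf L$ is $1/3$. At $\eps=0.4$, a record of linear length therefore reveals the direction if at most one latent input is allowed. Deciding whether such an input is present takes exponential length in the worst case.
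\end{example}

\subsection{Scope of the lower bounds}
The pairs in Theorem~\ref{thm:lower} become degenerate as $\delta\to0$. The mechanism~\eqref{eq:back} has large gain, may be unstable, and is driven by correlated inputs. In the stable constructions, the coupling that decides the answer is weak. Like~\cite{Liu}, we assume no quantitative margin, and Theorem~\ref{thm:upper} needs none. If margins and stationarity are assumed, statistical tests may succeed from shorter records above $\eps_{\mathrm c}$. Our bounds do not exclude this.

For tests that must be correct with probability one, the obstruction also affects typical fixed systems. Let $m=p=1$. Pick one forward and one backward system of the form~\eqref{eq:ref}, with $\ell=n$ and both stable. For almost every such choice, Step 1 of Lemma~\ref{lem:hide} shows that both matrices $\Toe_E(R)$ have full row rank whenever $S_n(E)=0$. Both systems then fit every record with this pattern. Under white excitation both records are nondegenerate Gaussian vectors, so no test is almost surely correct for both, even if it knows the two candidates. By~\eqref{eq:mean}, $S_n(E)=0$ with probability tending to one when $\eps>1/2$ and $T=o(\lambda^n)$.

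\section{Conclusion and Discussion}\label{sec:con}
For admissible LTI mechanisms, the assumption of a complete record in~\cite{Liu} can be relaxed up to the rates in Table~\ref{tab:ab} while the record length stays linear in the order. In the worst case, no test keeps a linear length at or beyond these rates. The optimal length is quadratic at the critical rate and exponential above it.

Three questions remain open. When $b>1$, the constants in Theorem~\ref{thm:main}(i) differ by a factor smaller than $b$. The completion test requires solving polynomial feasibility problems, and we do not know whether a polynomial-time test attains the same lengths. Finally, we have treated the loss of whole samples only, and losses that strike the two signals separately may have other thresholds.

\end{document}
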